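# Tight bounds and an algorithmic framework for learning against random deterministic finite-state opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Powers, Shoham and Vu learn against opponents with bounded memory by observing every possible history. They suggest that large games with short memory should be easier in practice than their bounds indicate, and they propose finite automata as a further target class. We determine how far training can be shortened against a deterministic opponent with $N$ states and uniformly random transitions. This covers both an automaton with hidden state and a population of memory-one players with $N$ joint actions.

The threshold is $N^{16/25}$ rounds, up to logarithmic factors. For $\sqrt N\le T\le N^{16/25}$ and payoffs in $[0,1]$, with high probability a learner's average over $T$ rounds exceeds the stage-game best response to the opponent's action frequencies by at most $6(T/N^{16/25})^{25/14}\log^2N$. Conversely, suppose the learner has a fixed number of actions and no opponent action is used in more than two thirds of the states. Then $N^{16/25}\operatorname{polylog}N$ rounds suffice to come within any fixed $\epsilon$ of the best payoff available in $o(N)$ rounds. In Matching Pennies this is an $\epsilon$-best response, and for balanced opponents the bound below the threshold is also attained up to logarithmic factors.

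## 1 Introduction

An agent that hopes to exploit adaptive opponents must first spend time finding out how they behave. Powers, Shoham and Vu [12] build this time into their criterion for multi-agent learning. After a period of experimentation, the agent should earn nearly the value of a best response against any opponents from a designated target class.

For opponents who condition on the last $k$ outcomes, their algorithm PCM(A) relies on observing all histories of length $k$. With $n$ players and $M$ actions each, there are $M^{nk}$ of these. The authors justify this cost by an opponent who behaves favorably after just one history. They also remark that their bounds rest on pessimistic assumptions, and they expect larger games with small $k$ to be manageable in practice [12, Section 7.1]. Their experiments include opponents who react to the previous outcome through a randomly drawn table, and their conclusion proposes finite automata as the next class to consider.

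So how much training does a *typical* opponent require? We answer this for uniformly random deterministic automata and for uniformly random deterministic memory-one players. Let $N$ be the number of states, so that $N=M^{n-1}$ in the second case. One might guess $\sqrt N$, the time at which states begin to repeat, or $N$, the time at which a good part of the opponent has been seen. The answer is $N^{16/25}$, up to logarithmic factors. For fixed $M$, training thus remains exponential in the number of players for almost every population, although the learner can ignore almost all of the histories.

The intuition is that a deterministic opponent is exploited by steering it around a profitable cycle of states. In $T$ rounds the learner returns to familiar ground about $T^2/N$ times, and these are its only chances to make an informed choice. A cycle can be substantially profitable only if it is not much longer than this number. We show that the shortest cycle the learner can close has length about $N^{9/7}/T^{11/7}$. The two quantities meet at $T=N^{16/25}$.

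In Section 2 we define the setting, and in Section 3 we review earlier work. Section 4 gives the lower bound, which holds for every game with payoffs in $[0,1]$. Section 5 describes building blocks for closing a short cycle, assuming that no opponent action is used in more than two thirds of the states. We instantiate them twice. Section 6 matches the threshold when the learner has a fixed number of actions, and Section 7 matches the bound below the threshold in balanced guessing games. We conclude in Section 8.

## 2 The environment

The learner has a finite action set $A\supseteq\{0,1\}$ of size $a$. Its opponents have a finite set $B$ of joint actions. The learner knows its payoff function $u:A\times B\to[0,1]$. Moves are simultaneous, actions are observed after each round, and the game is never restarted.

**Definition 1.** *Fix an output map $g:[N]\to B$. A* random machine *consists of a uniformly random function $f:[N]\times A\to[N]$ and an independent uniform initial state $q_1$. In round $\tau$ the opponents play $g(q_\tau)$. If the learner plays $\alpha_\tau$, the next state is $q_{\tau+1}=f(q_\tau,\alpha_\tau)$.*

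The learner knows $N$, but it does not know $f$ or observe the state. Two cases are of particular interest.

- **Automata.** A uniformly random $N$-state automaton is a random machine once we condition on its outputs.
- **Populations.** Let each of $n-1$ opponents independently draw a first action and a table from the previous outcome to its next action. Together they form a random machine with state set $B$ and with $g$ the identity.

In [12] the opponents begin from a default history. A common default outcome merely determines one entry of $f$ in advance. A play that uses $o(N)$ entries uses that one with probability $o(1)$, so the distinction will not matter.

Let $\nu$ be the distribution of $g(q)$ for uniform $q$.

**Definition 2.** *The* myopic value *and the* steering value *are*
$$u_0=\max_{\alpha}\sum_\beta\nu(\beta)u(\alpha,\beta),\qquad v^*=\inf_{\theta>0}\frac{\log\Phi(\theta)}{\theta},\quad\text{where }\ \Phi(\theta)=\sum_{\alpha,\beta}\nu(\beta)e^{\theta u(\alpha,\beta)}.$$

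The first is what the learner could earn against the stationary strategy $\nu$. We always have $u_0\le v^*\le1$. If every $\beta$ has a reply with payoff 1, then $v^*=1$, which is also the value of a best response to the machine.

**Definition 3.** *A* balanced guessing game *has $A=\{0,1\}$ and a map $\chi:B\to\{0,1\}$ with $|\nu(\chi=0)-\frac12|\le N^{-1/2}\log N$. The learner receives 1 if $\alpha=\chi(\beta)$ and 0 otherwise.*

Matching Pennies against a uniformly random automaton is of this kind with high probability. So is guessing the majority action of an odd-sized population with two actions each. In both cases $u_0=\frac12+o(1)$ and $v^*=1$.

Since any finite amount of exploration is free under limit-average rewards, we measure training by the number of rounds needed to obtain a given average payoff. Throughout, $N\to\infty$, and $B$, $u$ and $g$ may vary with $N$. "With high probability" means with probability $1-o(1)$ over the machine and the learner's coins. The notation $\tilde O$ hides a fixed power of $\log N$ and constants that may depend on $a$ and $\epsilon$. We regard $(q,\alpha)$ as an *edge* from $q$ to $f(q,\alpha)$, carrying the payoff $u(\alpha,g(q))$.

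## 3 Previous results on learning against finite-state opponents

Rivest and Schapire [13] showed how to infer an automaton without resets by using homing sequences, whose outputs identify the state reached. Freund et al. [4] learn automata with random outputs from random walks. Freund et al. [3] give efficient algorithms for playing against several restricted classes of opponents, including automata with small cover time. These results provide polynomial guarantees, but they do not concern a learner who sees a vanishing fraction of the states.

Game theorists have studied how the value of a repeated game depends on its duration and on the players' memory; see Neyman [9], Neyman and Spencer [10], and Peretz [11]. In Matching Pennies, following the majority of the automata consistent with the past loses only $O(N\log N)$ rounds against any $N$-state automaton. For a random automaton, the birthday argument shows that order $\sqrt N$ rounds are needed. We know of no earlier result that narrows this gap by a power of $N$ from either side.

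Our algorithm borrows three ideas. Its signatures act as homing sequences [13]. Its merging step is the diamond structure that Kelsey and Kohno [7] introduced for attacking hash functions. Its search for a profitable path in stages follows Karp and Pearl [6]. We also use the following special cases of two published theorems.

**Fact 1** (Bordenave, Caputo and Salez [2, Theorem 1]). *Let the rows of an $N\times N$ stochastic matrix be independent uniform permutations of prescribed rows. Suppose all but $o(N)$ of these are $(\frac12,\frac12,0,\dots,0)$ and the rest are $(1,0,\dots,0)$. With high probability the chain has a unique stationary distribution. Its total variation distance from that distribution after $\lceil2\log_2N\rceil$ steps, maximized over starting states, tends to zero in probability.*

**Fact 2** (Hammersley [5], Kingman [8], Biggins [1]). *At each node of an infinite $a$-ary tree, independently draw the payoffs of its outgoing edges from a fixed law of a vector $U\in[0,1]^a$. Let $m_D$ be the expected maximum payoff of a path of $D$ edges from the root. Then $m_D/D\to\inf_{\theta>0}\theta^{-1}\log\mathbb E\sum_\alpha e^{\theta U_\alpha}$.*

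## 4 A lower bound

Write
$$\Delta(T)=\left(T/N^{16/25}\right)^{25/14}.$$

**Theorem 1.** *Let $\sqrt N\le T\le N^{16/25}$. For any game, output map and learner, the following holds against a random machine with probability $1-O(1/\log N)$. Every stretch of $p$ consecutive rounds among the first $T$ has total payoff at most*
$$u_0p+6T\Delta(T)\log^2N.$$

*Proof.* Fix the learner's coins, and set
$$L=\log N,\quad c=\frac{T^2}N,\quad r=c^{1/7},\quad R=\frac NT,\quad \ell=\frac{R}{r^2L^2},\quad d=\frac R{r^3}.$$
Then $N=r^7R^2$ and $\sqrt{c/\ell}=L\Delta(T)$. For large $N$ we have $1\le\ell\le T$.

Generate the machine as it is explored, using independent uniform states $\xi_0,\dots,\xi_T$. The initial state is $\xi_0$, and the $i$th distinct edge to be used, $e_i$, ends at $\xi_i$. The edges used in the first $T$ rounds form the *explored graph*.

Call indices $i\ne j$ *twins* if $\xi_i=\xi_j$. An index is a *mark* if it is 0 or has a twin, and the corresponding state is *marked*. For $i\ge1$, let $\operatorname{gap}(i)$ be the distance from $i$ to the largest mark below it.

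If $i$ is not a mark, then $\xi_i$ is new when $e_i$ first reaches it, so the next edge played is new as well. This gives the one structural fact we need:

> $(*)$ If $i$ is not a mark, then $e_i$ is the only explored edge into $\xi_i$, and $e_{i+1}$, if it exists, starts at $\xi_i$.

The argument rests on three lemmas, proved in Appendix A.

**Lemma 1.** *With probability $1-O(1/L)$:*

1. *no state occurs three times among the $\xi_i$;*
2. *there are at most $cL$ marks;*
3. *at most $r^4L$ positive marks have gap at most $d$;*
4. *at most $r^3L$ pairs of positive twins have both gaps at most $\ell$.*

**Lemma 2.** *Under the conclusions of Lemma 1, each state can be reached within $\ell$ steps of the explored graph from only $O(r^4L\ell)$ states.*

**Lemma 3.** *With probability $1-O(1/L)$, every simple path or cycle of $p$ edges in the explored graph has payoff at most $u_0p+3L\sqrt{cp}$.*

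We first rule out short cycles. Let $K_i$ be the set of states from which the start of $e_i$ can be reached within $\ell$ steps using $e_1,\dots,e_{i-1}$. Let $K_i$ be empty if $e_i$ does not exist. This set is determined by $\xi_0,\dots,\xi_{i-1}$, and a cycle of length at most $\ell$ can appear only if $\xi_i\in K_i$ for some $i$.

If $\operatorname{gap}(i)>\ell+1$, then $(*)$ gives $|K_i|\le\ell+1$. Under Lemma 1 there are at most $cL(\ell+1)$ other indices. Lemma 2 then gives
$$\sum_i|K_i|=O(T\ell+r^{11}L^2\ell^2)\le CN/L^2$$
for an absolute constant $C$. Stop the process just before this sum would exceed $CN/L^2$. Each event $\xi_i\in K_i$ has conditional probability $|K_i|/N$, so the probability that one occurs before stopping is at most $C/L^2$. Hence, with probability $1-O(1/L)$, every explored cycle is longer than $\ell$.

Finally, any stretch of play decomposes into simple cycles and one simple path. By Lemma 3, its payoff exceeds $u_0p$ by at most
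$$3Lp\sqrt{c/\ell}+3L\sqrt{cT}\le6LT\sqrt{c/\ell}=6T\Delta(T)L^2.\qquad\square$$

Because the theorem covers every stretch of play, it also applies when only the last tenth of the rounds is scored, as in the experiments of [12].

Above the threshold a different ceiling applies. The following is also proved in Appendix A.

**Proposition 2.** *Fix $a$ and $\epsilon>0$. If $T=o(N)$ and $T/\log N\to\infty$, then any learner's average payoff over $T$ rounds against a random machine is at most $v^*+\epsilon$ with high probability.*

## 5 Algorithmic framework

From now on we assume that $\nu(\beta)\le2/3$ for all $\beta$. This holds for populations, for balanced guessing games when $N$ is large, and with high probability for uniformly random automata with at least two actions.

### 5.1 Jumps

Let $h=\lceil2\log_2N\rceil$. A *jump* consists of $h^2$ independent uniform actions from $\{0,1\}$, followed by $h^2$ zeros. Its *signature* is the sequence of opponent actions seen during the zeros. We number the jumps in the order they are made, and an *interval* is a set of consecutively numbered jumps. Replaying recorded actions does not count as making a new jump.

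In a *search*, the learner chooses a union of disjoint intervals of earlier jumps, each of length at least $\log^2N$. It then makes new jumps until one repeats a signature from this union. Other play may intervene, provided each jump is assigned to the search before it is made.

**Lemma 4.** *Suppose the learner makes at most $N^{2/3}$ jumps. With high probability:*

1. *jumps with the same signature end in the same state;*
2. *every search for a union of $s$ jumps succeeds within $\lceil 8N\log^2N/s\rceil$ jumps;*
3. *in a balanced guessing game, every interval of $p$ jumps earns at least $ph^2-\tilde O(\sqrt p)$.*

*Moreover, suppose a fixed procedure starts at the end of a new jump and explores $o(\sqrt N)$ edges from there. Its observations are within $o(1)$ in total variation of those it would make on an infinite tree whose nodes have independent outputs with law $\nu$.*

The proof is in Appendix B.

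### 5.2 Building blocks

The framework has one integer parameter $r$, with $2\le r\le N^{1/25}$. Put
$$t=\sqrt{Nr^7},\qquad R=\left\lceil\sqrt{N/r^7}\right\rceil,\qquad\ell=\lceil R/r^2\rceil,\qquad d=\lceil R/r^3\rceil.$$
Thus $t=\Theta(r^7R)$ and $N=\Theta(tR)$, and $R,\ell,d\ge N^{6/25}$. A *route* is a recorded sequence of actions leading from one state to another. The learner runs five blocks in order.

- **Build Home.** Make $R$ jumps and call the final state *home*. These jumps form a set $H$ consisting of one interval. While $H$ has $j<r^7$ intervals, double it by doing the following $j$ times: make $R$ jumps, continue jumping until a signature from the old $H$ is repeated, and add the last $R$ jumps as a new interval.

  Every jump in $H$ now has a route from its end to home. The learner can therefore get home from anywhere by searching for $H$. A *probe* from a state consists of going home, replaying a route to that state, and playing on from there.

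- **Gather.** Make $2r^9\ell$ jumps in a row. Divide them into $r^9$ segments, each consisting of a *tail* of $\ell$ jumps followed by a *gate* of $\ell$ jumps. Start $r^3$ chains, each with its *tip* at home, and extend each chain $r$ times. To extend a chain, probe from its tip, $d$ jumps at a time, until a signature from the gate of an unused segment is repeated. The state reached becomes the new tip, and that segment becomes used.

- **Merge.** While there are $m\ge2$ tips, designate $\lceil m/2\rceil$ of them as receivers. From each receiver make $\lceil r^7/m\rceil$ probes of $\ell$ jumps. Then take $\lceil m/4\rceil$ of the other tips in turn. Probe from each, $\ell$ jumps at a time, until a signature from the probes of an unpaired receiver is repeated. Pair the two tips, and replace them by the state reached for the next pass. The last remaining tip is the *hub*.

- **Improve.** Make one jump from the hub. Starting at its end, use probes to select a profitable sequence of actions $w$. This is the only block that differs between our two instantiations.

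- **Close.** Probe from the end of $w$, $\ell$ jumps at a time, until a signature from the tail of a used segment is repeated.

If a search exceeds the allowance of Lemma 4, the learner gives up and plays a security strategy.

**Lemma 5.** *Suppose Improve uses $\tilde O(r^7)$ probes, and that $w$ and all the sequences it tries have length $\tilde O(\ell)$. With high probability, after $\tilde O(t)$ rounds the learner is on a closed walk whose actions it knows. The walk consists of $w$ together with $O(\ell\log N)$ replayed jumps, which form $O(r+\log N)$ intervals.*

*Proof.* We count costs using parts 1 and 2 of Lemma 4. The total will be $\tilde O(t)\le N^{2/3}$, as that lemma requires.

One doubling in Build Home takes $j(R+\tilde O(N/(jR)))=\tilde O(t)$ jumps and lengthens the routes home by at most $R$ jumps. There are $O(\log N)$ doublings. Afterwards $H$ has at least $t$ jumps, so going home takes $\tilde O(R)$ rounds. All routes from home used below have length $\tilde O(\ell)$. Each probe thus costs $\tilde O(R)$, and it suffices to show that there are $\tilde O(r^7)$ probes.

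Gather begins with $O(t)$ jumps. It uses only $r^4$ segments, so the unused gates always contain $\Omega(t)$ jumps. Each extension needs $\tilde O(R)$ jumps, and hence $\tilde O(r^3)$ probes. There are $r^4$ extensions. A jump in a used tail has a route to the final tip of its chain: it follows its segment to the matched jump in the gate, and then follows the later extensions. This route has at most $2\ell+rd=O(\ell)$ jumps, in at most $r+1$ intervals.

In a pass of Merge, the receivers make $O(r^7)$ probes. At least $m/4$ receivers are unpaired during each search, and their probes contain $\Omega(r^7\ell)=\Omega(r^5R)$ jumps. A search therefore needs $\tilde O(r^2R)$ jumps, and hence $\tilde O(r^4)$ probes. There are at most $r^3$ searches in a pass. There are $O(\log N)$ passes, each adding at most one interval of at most $\ell$ jumps to a route.

The used tails contain $r^4\ell\ge r^2R$ jumps. Close thus needs $\tilde O(r^5R)$ jumps, and hence $\tilde O(r^7)$ probes. From the state it reaches, the learner has a route to the hub. The jump made by Improve, the sequence $w$, and the successful probe then lead back to that same state. $\square$

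Since the machine is deterministic, repeating the actions of the closed walk repeats its payoffs. The $r^4$ extensions in Gather and the roughly $r^3$ pairings in Merge are the counterparts of parts 3 and 4 of Lemma 1.

## 6 First instantiation: reaching the steering value

### 6.1 Algorithm description

Take $r=\lfloor N^{1/25}\rfloor$, so that $t=\Theta(N^{16/25})$ and $\ell=\Theta(r^7)$. Improve runs for $\lceil\ell\log^4N\rceil$ stages. In each stage it probes all $a^D$ continuations of length $D$ and appends the most profitable one to $w$. The constant $D$ depends only on $a$ and $\epsilon$.

### 6.2 Formal properties

**Theorem 3.** *Fix $a$ and $\epsilon>0$, and suppose $\nu(\beta)\le2/3$ for every $\beta$. Against a random machine, with high probability the algorithm explores for $\tilde O(N^{16/25})$ rounds and then repeats a closed walk of length $\tilde O(N^{7/25})$ whose average payoff is at least $v^*-\epsilon$.*

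*Proof.* Apply Fact 2 to $U=(u(\alpha,\beta))_{\alpha\in A}$ with $\beta\sim\nu$. The limit there is $v^*$.

Because the game may vary with $N$, we need the convergence to be uniform in the law of $U$. These laws form a compact space in the weak topology. Each $m_D$ is continuous on this space, and $v^*$ is upper semicontinuous, being an infimum of continuous functions. Concatenating best paths gives $m_{2D}\ge2m_D$. Thus $v^*-m_D/D$ is upper semicontinuous and decreases to zero along powers of two. Dini's theorem supplies one $D$ with $m_D/D\ge v^*-\epsilon/2$ for every law.

Improve uses $\tilde O(r^7)$ probes, so Lemma 5 applies. It explores $\tilde O(N^{7/25})=o(\sqrt N)$ edges, so by Lemma 4 we may analyze it on the infinite tree. There each stage reads the outputs at depths $0,\dots,D-1$ below its starting node, and different stages read disjoint sets of nodes. Their payoffs are therefore independent, bounded by $D$, and have mean $m_D$. With high probability, $w$ has average payoff at least $v^*-3\epsilon/4$.

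The remainder of the closed walk lasts $O(\ell\log^3N)$ rounds, which is a vanishing fraction of its length. $\square$

**Remark 1.** When $v^*=1$, the resulting play is an $\epsilon$-best response, as the targeted optimality condition of [12] requires. When $v^*-u_0$ is bounded away from zero and $\epsilon$ is sufficiently small, Theorem 1 shows that the exponent $16/25$ cannot be reduced. By Proposition 2, further training brings no constant improvement over $v^*$ as long as it lasts $o(N)$ rounds.

## 7 Second instantiation: learning below the threshold

With less time, the cycle is too long for the learner to select each of its actions. The learner can still choose between long stretches of play, and this turns out to be optimal.

### 7.1 Algorithm description

In a balanced guessing game, let $D=\lceil\ell/r^7\rceil$. Improve runs for $r^7$ stages. In each stage it probes the two continuations $0^D$ and $1^D$ and appends the better one to $w$.

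### 7.2 Formal properties

**Theorem 4.** *Fix $x\in(\frac12,\frac{16}{25})$ and let $T=\lfloor N^x\rfloor$. In a balanced guessing game against a random machine, there is a learner whose average payoff over the first $T$ rounds is, with high probability, at least*
$$\tfrac12+\Delta(T)/\log^{O(1)}N.$$

*Proof.* Let $K$ be a constant to be chosen. Take $r$ so that $t=\Theta(T/\log^KN)$. Both $r$ and $D$ are then at least fixed positive powers of $N$. The powers of $\log N$ hidden below do not depend on $K$.

We have $|w|=O(\ell)$ and $\ell^2/N=O(r^{-11})$. Hence Lemma 5 applies, and we may again analyze Improve on the infinite tree.

Let $S_0$ and $S_1$ be the payoffs of the two continuations in one stage. Then $\mathbb E(S_0+S_1)=D$. The difference $S_0-S_1$ is a sum of $2D-1$ independent bounded terms, each with variance bounded away from zero. By the central limit theorem, $\mathbb E|S_0-S_1|=\Omega(\sqrt D)$. So $\max(S_0,S_1)$ has mean $D/2+\Omega(\sqrt D)$, and its variance is $O(D)$.

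The stages are independent. By Chebyshev's inequality, with high probability the payoff of $w$ exceeds half its length by $\Omega(\sqrt{r^7\ell})$. By part 3 of Lemma 4 and the Cauchy–Schwarz inequality, the rest of the closed walk falls short of half its length by at most $\tilde O(\sqrt{r\ell})$. The walk has length $\tilde O(\ell)$, and $\sqrt{r^7/\ell}=\Theta(\Delta(t))$. Its average payoff is therefore at least $\frac12+\Delta(t)/\log^{O(1)}N$.

It remains to bound the loss during exploration. Let $T'=\tilde O(t)$, with $T'\ge t$, be a deterministic bound on both the exploration time and the length of the walk. Choose $T''\in[T',2T']$ so that $T-T''$ is a multiple of that length.

Apply Theorem 1 to the same learner, with payoff function $1-u$ and horizon $2T'$. The myopic value of this game is at most $\frac12+N^{-1/2}\log N$, while $\Delta(t)\ge N^{-1/4}$. The first $T''$ rounds thus earn at least $T''/2-\tilde O(t\Delta(t))$ in the original game.

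The remaining rounds exceed half their number by at least $(T-2T')\Delta(t)/\log^{O(1)}N$. For large enough $K$ this dominates the loss. Finally, $\Delta(t)$ and $\Delta(T)$ differ only by a power of $\log N$. $\square$

## 8 Conclusions and future work

Against random deterministic automata, and against random deterministic memory-one populations, exhaustive exploration can be replaced by about $N^{16/25}$ rounds of training when the learner has a fixed number of actions. No smaller exponent yields a constant advantage over the myopic value. In balanced guessing games, the best advantage at horizons $N^x$ with $\frac12<x<\frac{16}{25}$ is $\Delta(N^x)$, up to logarithmic factors.

Our algorithms address only play against the target class, and we have not considered coordination among several learners. The most natural next step is to let each state carry a random *mixed* action. The opponent's own moves could then push the play off a recorded route, so that the learner would need a profitable region of states in place of a single cycle. It would also be useful to find the correct logarithmic factors, since ours are too large to suggest an advantage in small games.

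## A Supporting proofs for the lower bounds

*Proof of Lemma 1.* Some state occurs three times with probability at most $(T+1)^3/N^2=O(N^{-2/25})$. We bound the expectations of the three counts on the complementary event. Markov's inequality then gives the lemma.

The expected number of marks is at most $1+T(T+1)/N\le3c$.

Next, suppose $i$ is a mark whose preceding mark $j$ satisfies $i-j\le d$. Either $j=0$, or $j$ is the twin of $i$, or $i$ and $j$ belong to disjoint pairs of twins. The expected number of such $i$ is at most
$$\frac{dT}N+\frac{dT}N+\frac{dT^3}{N^2}=2r^{-3}+r^4\le3r^4.$$

Finally, suppose $0<i<i'$ are twins whose preceding marks $j$ and $j'$ are within $\ell$ of them. Then $j<i\le j'<i'$, and there are three cases.

- If $j=0$ or $j'=i$, then $i\le\ell$ or $i'-i\le\ell$. This contributes at most $2\ell T/N\le2$.
- If $j$ and $j'$ are twins of each other, the contribution is at most $\ell^2T^2/N^2\le1$.
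- Otherwise there are three disjoint pairs of twins, and the contribution is at most $\ell^2T^4/N^3=c\ell^2/R^2\le r^3$.

The total is at most $4r^3$. $\square$

*Proof of Lemma 2.* Walking backward with $(*)$ shows that a path which starts at a marked state and ends with $e_i$ has length at least $\operatorname{gap}(i)$.

Fix a state $y$. Take a tree of shortest paths to $y$ from all the states that reach it within $\ell$ steps, and let $W$ be the set of marked states in this tree. Every state has at most two incoming edges, and only marked states can have two. The tree thus has at most $|W|+1$ leaves and at most $(\ell+1)(|W|+1)$ states. It suffices to show that $|W|=O(r^4L)$.

Prune the tree to the paths from $W$ to $y$. If a state has two children in the pruned tree, each of its incoming edges ends a path of length at most $\ell$ from a marked state. The indices of these edges are then twins of the kind counted in part 4 of Lemma 1. So the pruned tree has at most $r^3L+1$ leaves and at most $(r^3L+1)\ell$ edges.

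From each member of $W$, follow the tree toward $y$ until the next marked state. Unmarked states have only one incoming edge. The resulting pieces are therefore edge-disjoint, and at most one member of $W$ fails to reach another marked state.

Each piece ends with a different edge $e_i$, where $i$ is a mark, and has length at least $\operatorname{gap}(i)$. By part 3 of Lemma 1, at most $r^4L$ pieces have length at most $d$. At most $(r^3L+1)\ell/d\le2r^4L$ pieces are longer. Hence $|W|\le3r^4L+1$. $\square$

*Proof of Lemma 3.* For $1\le i\le T$, let $\alpha^{(i)}$ be the action played in the round after the first use of $e_i$, or 0 if there is no such round. The learner chooses this action before seeing $g(\xi_i)$, so it is determined by $\xi_0,\dots,\xi_{i-1}$. Thus $X_i=u(\alpha^{(i)},g(\xi_i))$ has conditional mean at most $u_0$.

By the Azuma–Hoeffding inequality, except with probability $T^2N^{-2}$, every set of $s$ consecutive indices has $\sum X_i\le u_0s+\sqrt{sL}$. Assume this, together with part 2 of Lemma 1.

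Given a simple path or cycle with $p$ edges, let $I$ be the set of unmarked $i$ for which it contains $e_{i+1}$. For these $i$, the payoff of $e_{i+1}$ is $X_i$. By $(*)$, the preceding edge is $e_i$, unless $e_{i+1}$ is the first edge of a path. So every maximal run of consecutive indices in $I$, with at most one exception, begins just after a mark. There are thus at most $cL+1$ runs.

By the Cauchy–Schwarz inequality, these edges earn at most $u_0p+\sqrt{(cL+1)pL}$. The other edges number at most $\min(p,cL)\le\sqrt{cLp}$. Adding the two bounds proves the lemma. $\square$

*Proof of Proposition 2.* Assume $\epsilon\le1$, and choose $\theta$ with $\theta^{-1}\log\Phi(\theta)\le v^*+\epsilon/4$. Since $\Phi\ge2$ and $v^*\le1$, we have $\theta>1/2$.

Call a walk *rich* if its average payoff is at least $v^*+\epsilon/2$. A specified simple cycle of $p$ edges is present with probability $N^{-p}$. The expected number of rich simple cycles of length $p$ is therefore at most
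$$\Phi(\theta)^pe^{-\theta(v^*+\epsilon/2)p}\le e^{-\epsilon p/8}.$$
For simple paths the corresponding bound is $Ne^{-\epsilon p/8}$.

Let $p_0\to\infty$ so slowly that $Ta^{p_0+1}/N\to0$. With high probability there is no rich simple cycle longer than $p_0$, and no rich simple path longer than $(16/\epsilon)\log N$.

When the play first visits some state of a cycle, none of the cycle's edges has been used. A newly visited state lies on a simple cycle of at most $p_0$ unused edges with conditional probability at most $a^{p_0+1}/N$. With high probability, then, the play never touches a cycle this short.

Decomposing the play into simple cycles and one simple path bounds its payoff by $(v^*+\epsilon/2)T+(16/\epsilon)\log N$. $\square$

## B Supporting proofs for the algorithms

*Proof of Lemma 4.* Condition on which states $q$ satisfy $f(q,0)=f(q,1)$. Their expected number is 1, so Fact 1 applies to the walk driven by random actions from $\{0,1\}$. With high probability, its $h$-step distributions from any two states are within $1/2$ in total variation. This distance is submultiplicative, so the $h^2$-step distributions are within $2^{-h}\le N^{-2}$.

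The *midpoint* of a jump is the state in which its zeros begin. It determines both the signature and the final state. Given $f$, let $\pi$ be the law of the midpoint of a jump from a uniform state. We can couple the learner's successive midpoints with variables $Y_1,Y_2,\dots$, each of which has law $\pi$ conditional on $f$ and on everything earlier. The coupling fails with probability at most $N^{2/3}N^{-2}$, so we may work with the $Y_i$.

*Part 1.* Any two of the $Y_i$ have the same joint law with $f$ as the midpoints of two independent jumps from independent uniform states. Run these two walks in alternate steps, revealing edges as they are needed. Say that a walk *stumbles* if its initial state, or the end of an edge it reveals, has been seen before. There are $O(h^2)$ revelations, so both walks stumble with probability $O(h^8/N^2)$.

A walk that never stumbles reveals a new edge at every step. If the two jumps end in different states, the walks occupy different states throughout their zeros. In any such step where at least one of their edges is new, their next outputs agree with conditional probability at most $2/3$. So the probability of equal signatures and different final states is at most
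$$O(h^8/N^2)+(2/3)^{h^2-1}.$$
A union bound over at most $N^{4/3}$ pairs proves part 1.

*Part 2.* Since $\sum_q\lfloor2N\pi(q)\rfloor\ge N$, we can use auxiliary randomness to cut $N$ disjoint cells out of the atoms of $\pi$, each of probability $1/(2N)$ and each within one atom. Every $Y_i$ falls in a previously unoccupied cell with conditional probability at least $(N-N^{2/3})/(2N)\ge1/3$.

By the Azuma–Hoeffding inequality and a union bound, with high probability at least a quarter of the jumps in every interval of length at least $\log^2N$ fall in new cells. Consequently, for any disjoint union of such intervals containing $s$ jumps, however it was chosen, the midpoints have total $\pi$-measure at least $s/(8N)$.

The probability that $\lceil8N\log^2N/s\rceil$ new jumps all miss a set of this measure is at most $e^{-\log^2N}$. Equal midpoints give equal signatures, and there are at most $N$ searches. This proves part 2.

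*Part 3.* In a guessing game, the uniformly random actions earn independent fair bits. Hoeffding's inequality controls their sum over every interval of jumps.

The zeros of a jump earn a function $\varphi(Y)\in[0,h^2]$ of its midpoint. Let $\mu$ be the mean of $\varphi$ under $\pi$, and put $\mu_0=h^2\nu(\chi=0)$. Averaging over $f$,
$$\mathbb E(\mu-\mu_0)^2=\mathbb E\big[(\varphi(Y_1)-\mu_0)(\varphi(Y_2)-\mu_0)\big]=O(h^8/N).$$
The last step holds because the outputs along the two walks of part 1 can be coupled with independent draws from $\nu$, except with probability $O(h^4/N)$.

Hence $|\mu-h^2/2|=\tilde O(N^{-1/2})$ with high probability. Given $f$, the $Y_i$ are independent. Hoeffding's inequality and a union bound then limit the shortfall on every interval of $p$ jumps to $\tilde O(\sqrt p+pN^{-1/2})=\tilde O(\sqrt p)$.

*The final assertion.* The machine and the procedure's starting state have, up to $o(1)$, the joint law of the machine and the end of one jump from a uniform state. Reveal the edges of that jump and of the procedure as they are needed. Their ends are independent uniform states. Since there are $o(\sqrt N)$ of them, with high probability none repeats. Until a repetition occurs, the process coincides with the one on the infinite tree. $\square$
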